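# A Short Proof of Asymptotic Normality for the Pseudo-score Test in Mixed Graphical Models with Ordinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Ning (2019) showed that a pseudo-score statistic for one edge of a high-dimensional latent mixed Gaussian copula model is asymptotically standard normal. We give a short, self-contained proof under the same scaling condition. The three kinds of rank-based estimates in their procedure are instances of one smooth inversion, and each satisfies a quadratic Taylor bound on every sample. This inequality yields both the concentration and the linear expansion of the ensemble estimator, with no explicit bounds on derivatives and no separate analysis of the estimated cutoffs. The proof uses three of the five original assumptions, allows any number of ordinal levels, and also recovers the original estimation rates.

## 1 Introduction

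In a Gaussian copula graphical model, the graph is the support of the inverse of a latent correlation matrix, which can be estimated from ranks (Liu et al., 2012; Xue and Zou, 2012). Fan et al. (2017) extended this approach to binary variables obtained by thresholding. Extensions to ordinal variables include Quan et al. (2018), Feng and Ning (2019) and Göbler et al. (2024). Feng and Ning binarize each ordinal variable at every level, average the resulting estimates, and use the average to test for an edge. Their main result, Theorem 2 of their paper, is that the test statistic has a standard normal limit under the null hypothesis.

The difficulty is that each correlation estimate is defined implicitly. It inverts a *bridge function*, which links Kendall's tau to the latent correlation and itself depends on estimated cutoffs. The test combines a growing number of such estimates, so they must be linearized with a uniform second-order error.

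Our proof is short for three reasons. (1) Giving a continuous variable the cutoff zero turns the three bridge functions into one formula. We invert this formula jointly in the cutoffs and the correlation, and compactness supplies all the constants. (2) The resulting Taylor bound holds on every sample, so it gives moment bounds. These pass to the ensemble and to the score by convexity, and dependence between the estimates never has to be examined. The leading term has bounded summands, which makes Lindeberg's condition immediate. (3) One deterministic lemma handles both regularized programs in the test, whether or not the dimension grows.

Existing analyses of these estimates proceed by type of pair. Fan et al. (2017) prove that the inverse bridge function is Lipschitz, and then control the effect of the estimated cutoffs on an event of high probability. Yoon et al. (2020) simplify the Lipschitz bound for binary–continuous pairs. These first-order results do not suffice for the test, and we use none of them. Dey and Zipunnikov (2022) apply the delta method in fixed dimension. Gu et al. (2015), Barber and Kolar (2018) and Neykov et al. (2018) treat high-dimensional inference for continuous data, where the inverse is an explicit sine. We know of no earlier proof of the present theorem other than the one in the supplement of Feng and Ning. We have not seen that supplement, so our comparison rests on their main text and the work just cited.

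Several ingredients are borrowed. Writing Kendall's tau of continuous variables as a covariance of indicators is standard (see Hofert and Koike, 2019). Using boundedness to turn a local Taylor expansion into moment bounds goes back at least to Cramér (1946, Section 27.7). The projection of a U-statistic is due to Hoeffding (1948). The cone argument follows Bickel et al. (2009) and van de Geer and Bühlmann (2009), and the decomposition of the score follows Ning and Liu (2017) and Neykov et al. (2018). We prove each of these steps in the form needed.

Section 2 describes the model and Section 3 the procedure. Section 4 states the results and Section 5 concludes. Complete proofs are in the supplementary material after the references.

## 2 Background

### 2.1 Notation

For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm, $u_S$ is the restriction of $u$ to $S$, and $u_{-1}$ omits the first coordinate. For matrices, $\|A\|_{\max}=\max_{a,b}|A_{ab}|$ and $\|A\|_1=\max_b\sum_a|A_{ab}|$. For a random variable, $\|\zeta\|_{L^2}=(\mathbb E\zeta^2)^{1/2}$. We write $\Phi$ for the standard normal distribution function. The standard bivariate normal law with correlation $r$ has distribution function $\Phi_2(x,y,r)$ and density $\phi_2(x,y;r)$. Throughout, $n,d\ge2$ and
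$$r_n=\sqrt{(\log d)/n}.$$

### 2.2 Latent Gaussian Copula Model

**Definition 1** (Feng and Ning, 2019). Suppose $G=(f_1(Z_1),\dots,f_d(Z_d))\sim N_d(0,\Sigma^*)$, where the $f_a$ are strictly increasing and $\Sigma^*$ is a correlation matrix. The vector $X$ follows the *latent mixed Gaussian copula model* if each coordinate is either continuous, with $X_a=Z_a$, or ordinal, with
$$X_a=\sum_{p=1}^{N_a}\mathbb 1\big(G_a>\Delta_a^{(p)}\big),\qquad \Delta_a^{(1)}<\dots<\Delta_a^{(N_a)}.$$

We observe $n$ independent copies $\boldsymbol X_1,\dots,\boldsymbol X_n$ of $X$, whose law may depend on $n$. Let $\Omega^*=(\Sigma^*)^{-1}$. Let $s^*$ be the largest number of nonzero entries in a column of $\Omega^*$, that is, the maximum degree with the diagonal counted.

## 3 Methodology

This section recalls the procedure of Feng and Ning (2019).

### 3.1 Estimating the Latent Correlation Matrix

Fix $a\ne b$, listing the ordinal variable first if the pair is mixed. If $X_a$ is ordinal, choose a level $p$ and put
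$$Y_{ia}=\mathbb 1(X_{ia}\ge p),\qquad \Delta_a=\Delta_a^{(p)},\qquad \hat\Delta_a=\Phi^{-1}\Big(1-\frac1n\sum_{i=1}^nY_{ia}\Big).$$
If $X_a$ is continuous, put $Y_{ia}=X_{ia}$ and $\Delta_a=\hat\Delta_a=0$. Do the same for $b$, and let
$$\hat\tau=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(Y_{ia}-Y_{i'a})\operatorname{sign}(Y_{ib}-Y_{i'b}).$$
The *base estimate* $\hat r$ is the root in $(-1,1)$ of $F(r;\hat\Delta_a,\hat\Delta_b)=\hat\tau$. The bridge function $F(r;x,y)$ is
$$2\{\Phi_2(x,y,r)-\Phi(x)\Phi(y)\},\qquad 4\Phi_2(x,0,r/\sqrt2)-2\Phi(x),\qquad\text{or}\qquad \tfrac2\pi\arcsin r, \tag{1}$$
according as two, one or none of the variables are ordinal. If an estimated cutoff is infinite or there is no root, $\hat r$ may be any statistic with values in $[-1,1]$.

The ensemble estimate $\hat R_{ab}=\hat R_{ba}$ is the average of the base estimates over all choices of levels, and $\hat R_{aa}=1$. The theorems of Feng and Ning concern the simple average. We allow any nonrandom convex combination.

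### 3.2 Learning and Testing the Latent Graph

Let $\tilde R$ minimize $\|\hat R-R\|_{\max}$ over positive semidefinite $R$. Using the closed cone ensures that the minimum is attained. Relabel the variables so that the hypothesis is $H_0:\Omega^*_{1k}=0$, with $k\neq 1$. Set
$$\beta^*=\Omega^*e_k,\qquad v^*=(1,-w^{*T})^T,\qquad w^*=(\Sigma_{22}^*)^{-1}\Sigma^*_{21},$$
where the blocks separate the first coordinate from the rest. These vectors are estimated by any solutions of
$$\hat\beta\in\operatorname{argmin}_\beta\ Q(\beta),\qquad Q(\beta)=\tfrac12\beta^T\tilde R\beta-e_k^T\beta+\lambda\|\beta\|_1, \tag{2}$$
$$\hat v\in\operatorname{argmin}\big\{\|v\|_1:\ v_1=1,\ \|(\tilde Rv)_{-1}\|_\infty\le\lambda'\big\}. \tag{3}$$
Program (3) is the original program for $\hat w$, written in terms of $v=(1,-w^T)^T$.

Let $\hat\beta_0$ be $\hat\beta$ with its first coordinate replaced by zero, and define
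$$S(\beta)=v^{*T}(\hat R\beta-e_k),\qquad \hat S(\beta)=\hat v^T(\hat R\beta-e_k),\qquad T_n=\sqrt n\,\hat S(\hat\beta_0)/\hat\sigma^{1/2}.$$
Here $\sigma^*$ is the large-sample limit of $\operatorname{Var}\{\sqrt n\,S(\beta^*)\}$ under the given model. As in the original statement, $\hat\sigma$ is any consistent estimator of it. We need only $\hat\sigma/\sigma^*\to_p1$.

## 4 Theoretical Properties

**Assumption 1.** All cutoffs satisfy $|\Delta_a^{(p)}|\le M$ for a constant $M$.

**Assumption 2.** $\|\Omega^*\|_1\le M_n$.

**Assumption 3.** $\lambda_{\min}(\Sigma^*)\ge1/\nu$ for a constant $\nu>0$.

These are Assumptions 2–4 of Feng and Ning. Their Assumption 1 follows, because the $2\times2$ principal submatrices of $\Sigma^*$ give $|\Sigma^*_{ab}|\le1-1/\nu$ for $a\ne b$. Their Assumption 5, an upper bound on $\lambda_{\max}(\Sigma^*)$, is not needed.

The first result contains all that we use about the ensemble estimator.

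**Proposition 1.** Under Assumptions 1 and 3, there are $c,C>0$, depending only on $M$ and $\nu$, such that for all $a,b$,
$$\mathbb E\exp\{cn(\hat R_{ab}-\Sigma^*_{ab})^2\}\le7. \tag{4}$$
Moreover,
$$\hat R_{ab}-\Sigma^*_{ab}=\frac1n\sum_{i=1}^n\psi_{ab}(\boldsymbol X_i)+\zeta_{ab},\qquad \mathbb E\psi_{ab}(X)=0,\quad|\psi_{ab}|\le C,\quad\|\zeta_{ab}\|_{L^2}\le\frac Cn, \tag{5}$$
where the function $\psi_{ab}$ depends only on the model and the weights.

Write $\varepsilon=\|\hat R-\Sigma^*\|_{\max}$. By (4), Markov's inequality and a union bound, $\mathbb P(\varepsilon>tr_n)\le7d^{2-ct^2}$ for every $t>0$. With $C_0=\sqrt{6/c}$, this gives
$$\mathbb P(\varepsilon\le C_0r_n)\ge1-d^{-1}\qquad\text{and}\qquad\varepsilon=O_p(r_n). \tag{6}$$
The first bound is Proposition 1 of Feng and Ning.

We take $\lambda\asymp\lambda'\asymp M_nr_n$ in the usual sense that the constants are sufficiently large:
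$$4C_0M_nr_n\le\lambda,\lambda'\lesssim M_nr_n. \tag{7}$$
The original statements leave the lower constant implicit. The remark in Section D shows that their notation has to be read this way.

**Theorem 1.** Under Assumptions 1–3 and (7), with probability at least $1-d^{-1}$,
$$\|\hat\beta-\beta^*\|_1\lesssim M_ns^*r_n,\qquad(\hat\beta-\beta^*)^T\tilde R(\hat\beta-\beta^*)\lesssim M_n^2s^*r_n^2 .$$

Theorem 1 is a by-product of the argument for the main theorem, which follows.

**Theorem 2.** Let Assumptions 1–3 and (7) hold. Suppose that $M_n^2s^*\log d/\sqrt n\to0$ and that $\sigma^*\ge K$ for a constant $K>0$. Then, under $H_0$, the statistic $T_n$ is well defined with probability tending to one, and
$$T_n\to_dN(0,1).$$

The statistic and the scaling condition are those of the original theorem. The quantities $M_n$, $s^*$, $d$ and $N_a$ may all grow with $n$, and none is required to.

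## 5 Conclusion

The validity of the pseudo-score test rests on one property of the rank-based estimates: each is a linear function of a bounded three-dimensional U-statistic, up to a quadratic error. The type of the pair, the estimation of the cutoffs and the averaging over levels then need no separate analysis. Like the original theorem, our result does not cover data-dependent ensemble weights.

# Supplementary Material

Besides calculus and the theorems of Lindeberg and Slutsky, we use two classical facts. The first is the identity of Plackett (1954), obtained by integrating $\partial_r\phi_2=\partial_x\partial_y\phi_2$:
$$\Phi_2(x,y,r)-\Phi(x)\Phi(y)=\int_0^r\phi_2(x,y;t)\,dt,\qquad|r|<1. \tag{8}$$
The second is the inequality of Hoeffding (1963, Section 5). If $V$ is a U-statistic of order two in $n$ i.i.d. observations, with kernel taking values in $[-1,1]$, then
$$\mathbb P(|V-\mathbb EV|\ge t)\le2e^{-\lfloor n/2\rfloor t^2/2}\le2e^{-nt^2/6},\qquad t>0. \tag{9}$$
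The constant $C$ depends only on $M$ and $\nu$ and may change from line to line.

## A Proof of Proposition 1

Fix a base estimate $\hat r$ of $\Sigma^*_{ab}$, and let
$$U=\big(\Phi(\hat\Delta_a),\Phi(\hat\Delta_b),\hat\tau\big),\qquad\mu=\mathbb EU.$$
Each of the first two coordinates is a sample frequency or the constant $1/2$. Hence $U$ is a U-statistic of order two with kernel in $[-1,1]^3$.

**Lemma 1.** There is a vector $q$, determined by the model and the chosen levels, such that $\|q\|_2\le C$ and, on every sample,
$$|\hat r-\Sigma^*_{ab}-q^T(U-\mu)|\le C\|U-\mu\|_2^2. \tag{10}$$

*Proof.* With cutoff zero for continuous variables, the three functions in (1) all have the form
$$F(r;x,y)=\alpha\{\Phi_2(x,y,\rho r)-\Phi(x)\Phi(y)\},\qquad(\alpha,\rho)=(2,1),\ (4,1/\sqrt2),\ (4,1). \tag{11}$$
For the third, use (8) and $\phi_2(0,0;t)=1/(2\pi\sqrt{1-t^2})$. We take (11) as the definition of $F$ for all $x,y$, and put
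$$\Psi(x,y,r)=\big(\Phi(x),\Phi(y),F(r;x,y)\big)\qquad\text{on }\mathbb R^2\times(-1,1).$$

*The mean of $U$.* Take two independent observations, with Gaussian vectors $G$ and $G'$. Let $W_a=G_a$ if $X_a$ is ordinal, and $W_a=(G_a-G_a')/\sqrt2$ otherwise. Let $B_a=\mathbb 1(W_a>\Delta_a)$, and define $B_a'$ by exchanging the two observations. Do the same for $b$. In every case $\operatorname{sign}(Y_a-Y_a')=B_a-B_a'$, so by exchangeability
$$\mathbb E\hat\tau=2\operatorname{Cov}(B_a,B_b)-2\operatorname{Cov}(B_a,B_b').$$
If both variables are ordinal, the last covariance vanishes by independence. Otherwise $X_b$ is continuous, and $B_b'=1-B_b$ almost surely. Thus $\mathbb E\hat\tau=\alpha\operatorname{Cov}(B_a,B_b)$. Since $(W_a,W_b)$ is standard bivariate normal with correlation $\rho\Sigma^*_{ab}$, this equals $F(\Sigma^*_{ab};\Delta_a,\Delta_b)$. Therefore $\mu=\Psi(\Delta_a,\Delta_b,\Sigma^*_{ab})$.

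*Inversion.* By (8), $\Psi$ is smooth and $\partial_rF>0$. So $\Psi$ is injective, and its Jacobian is triangular with positive diagonal. By the inverse function theorem, its image $O$ is open and its inverse is smooth. Let $g$ be the third coordinate of $\Psi^{-1}$. Then $g(\mu)=\Sigma^*_{ab}$, and $g(U)=\hat r$ whenever $U\in O$. Set $q=\nabla g(\mu)$.

The point $\mu$ lies in the compact set
$$D=\Psi\big([-M,M]^2\times[-1+1/\nu,\,1-1/\nu]\big)\subset O.$$
Choose $\eta>0$ so that the closed $\eta$-neighborhood of $D$ lies in $O$. The first and second derivatives of $g$ are bounded on this neighborhood. As there are only three maps $\Psi$, both $\eta$ and the bounds can be chosen to depend only on $M$ and $\nu$.

If $\|U-\mu\|_2\le\eta$, then (10) is Taylor's theorem. Otherwise, the left side of (10) is at most a constant, while $\|U-\mu\|_2^2>\eta^2$. So (10) holds after enlarging $C$. ∎

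*Proof of Proposition 1.* Diagonal entries are trivial. Convex combinations preserve (4) by Jensen's inequality and (5) by the triangle inequality. It therefore suffices to treat one base estimate $\hat r$.

Applying (9) to each coordinate gives $\mathbb P(\|U-\mu\|_2\ge t)\le6e^{-nt^2/18}$. Hence
$$\mathbb E\exp\{n\|U-\mu\|_2^2/36\}\le1+\int_1^\infty6y^{-2}\,dy=7. \tag{12}$$
Since $U-\mu$ is bounded, (10) implies $|\hat r-\Sigma^*_{ab}|\le C\|U-\mu\|_2$. Together with (12), this proves (4).

By (12), the right side of (10) has $L^2$ norm at most $C/n$. It remains to expand $q^T(U-\mu)$, which is a U-statistic with a bounded, centered, symmetric kernel $h$. Put $h_1(x)=\mathbb Eh(x,X)$ and $h_2(x,x')=h(x,x')-h_1(x)-h_1(x')$. Then
$$q^T(U-\mu)=\frac2n\sum_{i=1}^nh_1(\boldsymbol X_i)+\binom n2^{-1}\sum_{i<i'}h_2(\boldsymbol X_i,\boldsymbol X_{i'}).$$
Because $\mathbb Eh_2(x,X)=0$ for every $x$, the terms of the last sum are centered and uncorrelated. They are also bounded, so their average has $L^2$ norm at most $C/n$. This proves (5) with $\psi=2h_1$. ∎

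## B The Two Programs

Since $\Sigma^*$ is a candidate in the projection that defines $\tilde R$,
$$\|\tilde R-\hat R\|_{\max}\le\varepsilon,\qquad\|\tilde R-\Sigma^*\|_{\max}\le2\varepsilon. \tag{13}$$
Block inversion gives $v^*=\Omega^*e_1/\Omega^*_{11}$ and $\Omega^*_{11}\ge1$. So $M_n\ge1$, and each of $\beta^*$ and $v^*$ has at most $s^*$ nonzero entries and $\ell_1$ norm at most $M_n$. Define
$$\mathcal E=\{\varepsilon\le C_0r_n\},\qquad\ell=\lambda+\lambda'+2M_n\varepsilon,\qquad m=\begin{cases}16s^*&\text{on }\mathcal E,\\ d&\text{off }\mathcal E.\end{cases}$$
By (7), we have $\min(\lambda,\lambda')\ge4M_n\varepsilon$ on $\mathcal E$.

**Lemma 2.** Programs (2) and (3) have solutions if $\mathcal E$ occurs or if $4\nu m\varepsilon\le1$. Let $(\hat x,x^*)$ be $(\hat\beta,\beta^*)$ or $(\hat v,v^*)$, and put $u=\hat x-x^*$. Then:

(a) $u^T\tilde Ru\le2\ell\|u\|_1$;

(b) on $\mathcal E$, $\|\hat x\|_1\le\|x^*\|_1+\frac12\|u\|_1$;

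(c) if $4\nu m\varepsilon\le1$, then $\|u\|_1\le4\nu m\ell$.

*Proof.* For (2), use $\Sigma^*\beta^*=e_k$ and (13) to get, for every vector $z$,
$$Q(\beta^*+z)-Q(\beta^*)\ge\tfrac12z^T\tilde Rz-2M_n\varepsilon\|z\|_1+\lambda\big(\|\beta^*+z\|_1-\|\beta^*\|_1\big). \tag{14}$$
The left side is nonpositive at $z=u$. The triangle inequality then gives (a), and $u^T\tilde Ru\ge0$ gives (b).

For (3), the identity $(\Sigma^*v^*)_{-1}=0$ gives $\|(\tilde Rv^*)_{-1}\|_\infty\le2M_n\varepsilon$. Hence $\|(\tilde Ru)_{-1}\|_\infty\le\ell$, and (a) follows because $u_1=0$. On $\mathcal E$ the vector $v^*$ is feasible, which gives (b).

To prove (c), let $J$ be the support of $x^*$. We always have $\|\hat x\|_1\ge\|x^*\|_1+\|u\|_1-2\|u_J\|_1$. On $\mathcal E$, part (b) therefore gives $\|u\|_1\le4\|u_J\|_1$, so that $\|u\|_1^2\le m\|u\|_2^2$. Off $\mathcal E$, the last inequality is Cauchy–Schwarz. By Assumption 3, (a) and (13),
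$$\frac{\|u\|_1^2}{\nu m}\le u^T\Sigma^*u\le2\ell\|u\|_1+2\varepsilon\|u\|_1^2 .$$
When $4\nu m\varepsilon\le1$, the last term is at most half the left side, and (c) follows.

Finally we check existence. On $\mathcal E$, the function $Q$ is coercive by (14), and $v^*$ is feasible for (3). Off $\mathcal E$, the condition $4\nu m\varepsilon\le1$ gives $\lambda_{\min}(\tilde R)\ge1/\nu-2d\varepsilon>0$. So again $Q$ is coercive and (3) is feasible. ∎

## C Proof of Theorem 2

Let $\delta_n=M_n^2s^*\log d/\sqrt n\to0$. Both $s^*r_n$ and $M_n^2/\sqrt n$ are $O(\delta_n)$.

*Removing the estimated vectors.* By (6), $\mathbb Em\le16s^*+d\cdot d^{-1}$. Thus $m=O_p(s^*)$, whether or not $d$ grows. Also $\varepsilon=O_p(r_n)$ and $\ell=O_p(M_nr_n)$. It follows that $4\nu m\varepsilon\le1$ with probability tending to one. On that event the estimators exist, and Lemma 2(c) gives
$$\|\hat\beta-\beta^*\|_1+\|\hat v-v^*\|_1=O_p(M_ns^*r_n).$$
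In particular, $\|\hat v\|_1=O_p(M_n)$. Now write
$$\hat S(\hat\beta_0)-S(\beta^*)=(\hat v-v^*)^T(\hat R-\Sigma^*)\beta^*+\hat v^T\hat R(\hat\beta_0-\beta^*).$$
Under $H_0$, the first coordinate of $\hat\beta_0-\beta^*$ is zero. By (3) and (13), $\|(\hat R\hat v)_{-1}\|_\infty\le\lambda'+\varepsilon\|\hat v\|_1$. Therefore
$$\sqrt n\,|\hat S(\hat\beta_0)-S(\beta^*)|\le\sqrt n\Big\{M_n\varepsilon\|\hat v-v^*\|_1+(\lambda'+\varepsilon\|\hat v\|_1)\|\hat\beta-\beta^*\|_1\Big\}=O_p(\delta_n). \tag{15}$$

*The limit law.* We have $S(\beta^*)=\sum_{a,b}v_a^*\beta_b^*(\hat R_{ab}-\Sigma^*_{ab})$ and $\sum_{a,b}|v^*_a\beta^*_b|\le M_n^2$. Put $\xi_i=\sum_{a,b}v^*_a\beta^*_b\psi_{ab}(\boldsymbol X_i)$. By (5) and the triangle inequality, the $\xi_i$ are i.i.d. and centered, and
$$|\xi_i|\le CM_n^2,\qquad\Big\|\sqrt n\,S(\beta^*)-\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big\|_{L^2}\le\frac{CM_n^2}{\sqrt n}. \tag{16}$$
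For a given model, (16) holds at every sample size with the same numerator. Letting the sample size grow shows that the limit defining $\sigma^*$ exists and equals $\operatorname{Var}(\xi_1)$. (If that limit is instead taken along the sequence of models, (16) and $\sigma^*\ge K$ give $\operatorname{Var}(\xi_1)/\sigma^*\to1$, which serves equally well.)

The variables $\xi_i/\sqrt{n\sigma^*}$ are bounded by $CM_n^2/\sqrt{nK}$, which tends to zero. So Lindeberg's condition holds, and their sum converges in law to $N(0,1)$. By (15), (16) and $\sigma^*\ge K$,
$$\frac{\sqrt n\,\hat S(\hat\beta_0)}{\sqrt{\sigma^*}}=\sum_{i=1}^n\frac{\xi_i}{\sqrt{n\sigma^*}}+O_p(\delta_n).$$
Since $\hat\sigma/\sigma^*\to_p1$, Slutsky's theorem gives $T_n\to_dN(0,1)$. ∎

## D Proof of Theorem 1

Work on $\mathcal E$, which has probability at least $1-d^{-1}$. There $\ell\lesssim M_nr_n$. Let $u=\hat\beta-\beta^*$. If $64\nu s^*\varepsilon\le1$, Lemma 2(c) gives $\|u\|_1\lesssim M_ns^*r_n$. Otherwise, Lemma 2(b) gives $\|u\|_1\le2M_n+\frac12\|u\|_1$, so
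$$\|u\|_1\le4M_n<256\,\nu M_ns^*\varepsilon\lesssim M_ns^*r_n.$$
The bound on $u^T\tilde Ru$ now follows from Lemma 2(a). ∎

**Remark.** Theorem 1 fails if the constant in $\lambda\asymp M_nr_n$ is arbitrary. Take continuous variables with $\Sigma^*=I$, so that $M_n=s^*=1$, and let $\lambda=r_n/2$. The variables $\sqrt n\hat R_{ak}$, $a\ne k$, are i.i.d., and by the null law of Kendall's tau they are asymptotically $N(0,\pi^2/9)$. Let $d\to\infty$ slowly enough. Then the number $L$ of indices $a\neq k$ with $|\hat R_{ak}|\ge2\lambda$ tends to infinity in probability, and $d\varepsilon<1$ with probability tending to one. On the latter event $\tilde R=\hat R$, and the optimality condition $\|\hat R\hat\beta-e_k\|_\infty\le\lambda$ gives $2\|u\|_1\ge\|\hat Ru\|_1\ge L\lambda$. Hence $\|u\|_1/r_n\to\infty$ in probability.
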